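\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{convthm}{Convergence Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short convergence proof for the search-check-branch algorithm in Nash-Cournot models with concave costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the algorithm of Muu and Quy for global equilibria of Nash-Cournot models with separable concave costs. We prove its convergence theorem with one inequality for the potential of the game and a count of bisections. The proof uses no auxiliary games, nested subsequences or existence hypotheses, and it gives a rate. The bisection rule of the algorithm depends on a reference point, which we take where the error of the convex envelope is largest. Some such specification is necessary: a duopoly example shows that the theorem fails if the solution of the quadratic subproblem is used instead and nothing else is changed.

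\medskip
\noindent\textbf{Mathematics Subject Classification} 90C26, 91A10, 65K15
\end{abstract}

\section{Introduction}

In a Nash-Cournot market with affine price, each of $N$ firms chooses an output $x_i$ in a compact interval $D_i\subset\mathbb R_+$ and earns
\[
f_i(x)=\Big(\alpha-\beta\sum_{j=1}^N x_j\Big)x_i-h_i(x_i),\qquad \alpha,\beta>0 .
\]
The costs $h_i$ are continuous and increasing. They are concave for $i\le n$ and affine for $i>n$, where $1\le n\le N$. Put $D:=D_1\times\cdots\times D_N$, and write $x[y_i]$ for $x$ with its $i$th entry changed to $y_i$. An \emph{equilibrium} is a point $x\in D$ with $f_i(x[y_i])\le f_i(x)$ for all $i$ and all $y_i\in D_i$.

Concave costs put the model outside the scope of methods for monotone variational inequalities. Piecewise linear concave costs were treated in \cite{MHQ}, and stationary points were computed in \cite{QM}. For general concave costs, Muu and Quy \cite{MQ} gave a search-check-branch algorithm, and their main theorem states that it converges to global equilibria. Their proof extracts a nested sequence of boxes and applies a bisection lemma from earlier work. It then passes to the limit along equilibria of piecewise linear models, whose existence is assumed.

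Our proof rests on the observation that the quadratic programs solved by the algorithm are relaxations of a single minimization problem, that of the potential of the game. It is therefore enough to look at one box, the one containing a minimizer. The tools are known. The potential is found in Slade \cite{Sl} and in Monderer and Shapley \cite{MS}. That its approximate minimizers are approximate equilibria appears, for instance, in \cite{Sa}. Bounding by convex envelopes on boxes goes back to Falk and Soland \cite{FS}. Closest in spirit is Minarchenko \cite{Mi}, who applies branch and bound to the potential of a Cournot model with cubic costs. We use these ideas to analyze an algorithm that never compares values of the potential, and we prove everything that we use.

One point in the statement needs care. The bisection rule in \cite{MQ} compares envelope errors at a point of the box, and the step that calls the rule does not name this point. We take a point of largest error, in agreement with the way boxes are selected. The notation of \cite{MQ} also suggests the solution of the quadratic program, but with that reading the theorem is false. For arbitrary reference points, our proof still covers every run in which the boxes shrink as asserted in the original proof.

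Section 2 bounds the gap function by the potential. Section 3 recalls the algorithm and proves the theorem. Section 4 gives the counterexample, which the proof does not need.

\section{A Potential as a Bound for the Gap Function}

The gap function of \cite{MQ}, written firm by firm, is
\[
g(x):=\sum_{i=1}^N\max_{y_i\in D_i}\big\{f_i(x[y_i])-f_i(x)\big\}.
\]
It is continuous, since each maximum is that of a jointly continuous function over a fixed compact set. Each summand is nonnegative, so $g(x)=0$ exactly when $x$ is an equilibrium. A point with $g(x)\le\epsilon$ is called an \emph{$\epsilon$-equilibrium}.

Define the potential
\[
P(x):=\beta\sum_{i}x_i^2+\beta\sum_{i<j}x_ix_j-\alpha\sum_i x_i+\sum_i h_i(x_i),
\]
and fix a minimizer $\bar x$ of $P$ on the compact set $D$.

\begin{lemma}\label{pot}
For every $x\in D$ we have $g(x)\le N\big(P(x)-P(\bar x)\big)$. In particular, $\bar x$ is an equilibrium.
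\end{lemma}

\begin{proof}
The terms of $P$ that involve $x_i$ add up to $-f_i(x)$. Hence
\[
f_i(x[y_i])-f_i(x)=P(x)-P(x[y_i])\le P(x)-P(\bar x).
\]
Maximize over $y_i$ and sum over $i$.
\end{proof}

\section{Convergence of the Algorithm for Global Equilibria}

Let $I=I_1\times\cdots\times I_n$ be a subbox of $I^0:=D_1\times\cdots\times D_n$, and put $D_I:=I\times D_{n+1}\times\cdots\times D_N$. The convex envelope of $h_j$ on $I_j$ is its chord. Let $e^I_j\ge0$ be $h_j$ minus this chord, and set
\[
\rho(I_j):=\max_{t\in I_j}e^I_j(t),\qquad \rho(I):=\max_{j\le n}\rho(I_j).
\]
Replacing the concave costs by their chords turns $P$ into the strongly convex quadratic function
\[
P_I(x):=P(x)-\sum_{j=1}^n e^I_j(x_j).
\]
Let $z^I$ be its minimizer on $D_I$. Up to a constant in the objective, this minimization is the program $(QD_I)$ of \cite{MQ}.

\medskip
\noindent\textbf{Bisection rule} (Rule 1 of \cite{MQ}). Given a reference point $x^I\in I$, choose $j$ maximizing $e^I_j(x^I_j)$ and cut the edge $I_j$ at its midpoint.

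\medskip
We take $x^I$ with $e^I_j(x^I_j)=\rho(I_j)$ for all $j\le n$. Thus \emph{the edge that is cut satisfies $\rho(I_j)=\rho(I)$.} Ties may be broken arbitrarily, here and below.

\medskip
\noindent\textbf{Algorithm} (Algorithm 2 of \cite{MQ}). Fix $\epsilon\ge0$, and start with $\Sigma_0:=\{I^0\}$ and $x^0:=z^{I^0}$. Iteration $k=0,1,\dots$ runs as follows.

\noindent\textbf{Step 1.} If $g(x^k)\le\epsilon$, return $x^k$. Otherwise select $I^k\in\Sigma_k$ with the largest value of $\rho$.

\noindent\textbf{Step 2.} Split $I^k$ into two boxes by the bisection rule.

\noindent\textbf{Step 3.} Compute $z^I$ for both new boxes $I$.

\noindent\textbf{Step 4.} If one of these two points has gap at most $\epsilon$, return it. Otherwise let $x^{k+1}$ be a point of least gap among them and $x^k$. Form $\Sigma_{k+1}$ from $\Sigma_k$ by replacing $I^k$ with its halves.

\medskip
In \cite{MQ} a fifth step computes an equilibrium $u^{k+1}$ of the current piecewise linear model. It has no effect on the boxes. The proof below holds whether or not these points are admitted as candidates for $x^{k+1}$, because all it uses about the iterates is that
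\begin{equation}\label{best}
g(x^k)\ \text{is nonincreasing, and}\quad g(x^k)\le g(z^I)\ \text{ for all } I\in\Sigma_k .
\end{equation}

Let $L$ be the length of the longest edge of $I^0$, and let
\[
\omega(\delta):=\max\big\{|h_j(s)-h_j(t)|:\ j\le n,\ s,t\in D_j,\ |s-t|\le\delta\big\}.
\]
By uniform continuity, $\omega(\delta)\searrow0$ as $\delta\searrow0$. A chord takes its values between those at its endpoints, so $\rho(I_j)\le\omega(|I_j|)$, where $|I_j|$ is the length of $I_j$.

\begin{convthm}
\textup{(i)} If the algorithm stops, the point returned is an $\epsilon$-equilibrium.

\textup{(ii)} If it does not stop, then $g(x^k)\searrow0$ and every cluster point of $\{x^k\}$ is an equilibrium.

Moreover, at every iteration $k\ge1$ that is reached,
\begin{equation}\label{rate}
g(x^k)\le Nn\,\omega\big(2L(k+1)^{-1/n}\big).
\end{equation}
In particular, the algorithm stops whenever $\epsilon>0$.
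\end{convthm}

\begin{proof}
Statement (i) is the stopping test. Statement (ii) follows from \eqref{best}, \eqref{rate} and the continuity of $g$. It remains to prove \eqref{rate}.

Consider an iteration $s<k$. The sets $D_I$ with $I\in\Sigma_s$ cover $D$, so one of them contains $\bar x$. For this box,
\[
P(z^I)-n\rho(I)\le P_I(z^I)\le P_I(\bar x)\le P(\bar x).
\]
By \eqref{best}, Lemma \ref{pot} and the choice of $I^s$,
\begin{equation}\label{key}
g(x^k)\le g(x^s)\le g(z^I)\le Nn\,\rho(I)\le Nn\,\rho(I^s).
\end{equation}
If $E_s$ is the edge cut at iteration $s$, then $\rho(I^s)=\rho(E_s)\le\omega(|E_s|)$. So it suffices to find $s<k$ with $|E_s|\le 2L(k+1)^{-1/n}$.

The first $k$ bisections form a binary tree with $k+1$ leaves. Some leaf has depth at least $\log_2(k+1)$, and on the path to it some coordinate is halved $m\ge\frac1n\log_2(k+1)$ times. The last edge cut in that coordinate on this path has length at most $2^{1-m}L\le 2L(k+1)^{-1/n}$.
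\end{proof}

\begin{remark}
The theorem in \cite{MQ} assumes that the model has an equilibrium and that the piecewise linear models have approximate equilibria. Neither assumption was used. Both always hold, by Lemma \ref{pot}.
\end{remark}

\begin{remark}\label{any}
Inequality \eqref{key} does not depend on which edges are cut. Hence, for \emph{arbitrary} reference points, (ii) holds whenever $\inf_s\rho(I^s)=0$. This is the case if some sequence of selected boxes shrinks to a point, which is the property asserted and used in the proof in \cite{MQ}.
\end{remark}

\begin{remark}\label{variant}
The theorem also holds with $x^I=(z^I_1,\dots,z^I_n)$, provided that Step 1 ranks the boxes by the error at this same point, $r(I):=\max_{j\le n}e^I_j(z^I_j)$. Indeed, $P(z^I)-n\,r(I)\le P_I(z^I)$, so \eqref{key} holds with $r$ in place of $\rho$. Since $r(I^s)\le\rho(E_s)$, the rest of the proof is unchanged.
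\end{remark}

\section{An Example on the Choice of the Reference Point}

We show that (ii) can fail, however ties are broken, if boxes are selected by $\rho$ but cut with the reference point $z^I$. Take $N=n=2$, $\alpha=2$, $\beta=1$ and
\[
D_1=[0,1],\quad D_2=[0,\tfrac14],\qquad h_1(t)=t-\tfrac14t^2,\quad h_2(t)=\tfrac32t-\tfrac14t^2 .
\]
Both costs are increasing and strictly concave on their intervals, and
\[
f_1(x)=(1-x_2)x_1-\tfrac34x_1^2,\qquad f_2(x)=(\tfrac12-x_1)x_2-\tfrac34x_2^2 .
\]
The best reply of firm 1 is $\frac23(1-x_2)\ge\frac12$, and the best reply of firm 2 to any $x_1\ge\frac12$ is $0$. So the only equilibrium is $x^*=(\frac23,0)$.

For $I=[a_1,b_1]\times[a_2,b_2]$ we have $e^I_j(t)=\frac14(t-a_j)(b_j-t)$ and $\rho(I_j)=\frac1{16}(b_j-a_j)^2$, while
\[
\nabla P_I(x)=\Big(2x_1+x_2-1-\frac{a_1+b_1}4,\ \ x_1+2x_2-\frac12-\frac{a_2+b_2}4\Big).
\]
On $I^0$ the gradient at $(\frac58,0)$ is $(0,\frac1{16})$, so $z^{I^0}=(\frac58,0)$. Only the first error is positive there, so the first edge is cut. This produces the box $K_{1/4}$, where
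\[
K_\tau:=[0,\tfrac12]\times[0,\tau],\qquad 0<\tau\le\tfrac14 .
\]
On $K_\tau$ the gradient at $(\frac12,\frac\tau8)$ is $(\frac{\tau-1}8,0)$, so $z^{K_\tau}=(\frac12,\frac\tau8)$. Only the second error is positive there. Whenever $K_\tau$ is selected, it is therefore cut along its second edge, and one of its halves is $K_{\tau/2}$.

Thus every $\Sigma_k$ with $k\ge1$ contains some $K_\tau$, and $\rho(K_\tau)=\frac1{64}$. Every selected box then has $\rho\ge\frac1{64}$. Second edges have $\rho\le\frac1{256}$, so the first edge of a selected box has length at least $\frac12$. It follows that every box ever created has $a_1,b_1\in\frac14\mathbb Z$.

For such a box, either $z^I_1$ is an endpoint of $I_1$ or the first component of $\nabla P_I(z^I)$ vanishes. In both cases $z^I$ lies in the compact set
\[
Z:=\big\{x\in D:\ 4x_1\in\mathbb Z\ \text{ or }\ 16(2x_1+x_2)\in\mathbb Z\big\}.
\]
The points $u^k$ of the fifth step in \cite{MQ} also lie in $Z$, since they are points $z^I$ for cells of the subdivision determined by the cuts. As $x^*\notin Z$, we have $c:=\min_Z g>0$. For $0\le\epsilon<c$ the algorithm never stops, $g(x^k)\ge c$ for all $k$, and no cluster point is an equilibrium.

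\section{Conclusion}

The search-check-branch algorithm converges because the box containing a minimizer of the potential supplies a point whose gap is at most $Nn$ times the largest envelope error, and repeated bisection makes that error small. The example shows why boxes should be selected and cut by the same measure of error, as in the theorem or in Remark \ref{variant}. The number of iterations guaranteed by \eqref{rate} is exponential in $n$. We leave open how far this worst-case bound can be improved.

\end{document}
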